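# Minimax Tracking of Time-Varying Linear Preferences from a Floor on Answer Reliability

Claude

*Autonomous unpublished manuscript*

**Abstract:** Regret guarantees for preference-based learning usually prescribe the probability of every answer, although a person's reliability varies with familiarity, fatigue and the question asked. We keep the linear reward model and assume only a floor on reliability. The bias toward the better trajectory is at least the reward gap minus a tolerance $\tau$, and is otherwise adversarial in every round. For arbitrary finite trajectory libraries in dimension $d\ge2$, with $T$ rounds and at most $M-1$ preference changes, the minimax regret of the robot's recommendations is $\min\{T,\,d\sqrt{MT}+\sqrt d\,\tau T\}$ up to logarithms. This rate is attained without knowing $M$ or $\tau$, and in polynomial time when the library is fixed and explicitly listed. For $\tau=0$, it equals the rate under an exactly known response model. The regret of the displayed queries behaves differently. Suppose $\tau=0$, the bias is at most $L$ times the gap, and $M,L$ are known. Up to logarithms and truncation at $T$, the minimax dueling regret is $\min\{d\sqrt{LMT},(d^2M)^{1/3}T^{2/3}\}$ for $d\ge130\ln(2T)$, and the minimax regret against the easiest question is $(d^2M)^{1/3}T^{2/3}$ for $L\ge2$.

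**Keywords:** time-varying preference learning; semi-random noise; dueling bandit; minimax regret

## 1. Introduction

A robot can be personalized by showing its user two trajectories and asking which is better [2,3]. Kim et al. [1] study this process when the user's reward parameter changes over time. They fit a logistic model with discounting and favor queries with a large reward gap. Their participants rated such queries as easier, and they answered faster as the sessions went on.

These observations suggest two kinds of change. A user may come to want something different, or may only become better or worse at reporting what they want. The logistic model has one vector for both. If sharpness fluctuates in every round, the parameter changes in every round, and a bound in terms of the number of changes is empty even though the preferred behavior never moves. If sharpness also depends on the pair shown, there may be no function at all linking reward gaps to answer probabilities.

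We therefore retain only the premise behind easy questions: a larger gap guarantees a more reliable answer. Under this premise the parameter cannot be estimated. For example, if the features are orthogonal and the user never errs, the answers reveal only an ordering of the coordinates. The robot also cannot search for indifference points, since it can show only trajectories in its library. The question is whether it can still track the best trajectory at a rate independent of the library size.

In this paper, we show that it can, at the optimal rate. First, we prove a one-sided maximal inequality that takes the place of the confidence ellipsoid. Second, we use it to build interval preference bandits (IPB), which track preferences at the minimax rate of a known response model, even when libraries, preferences and reliability react to the robot. IPB takes time exponential in $d$, so we also give a polynomial-time method for a fixed, listed library. Finally, we determine the minimax regret of the queries themselves when the tolerance is zero and a bound on the number of changes is known. In particular, a factor of two of uncertainty about reliability already forces order $T^{2/3}$ for the cumulative regret of [1].

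## 2. Related Work

### 2.1. Active Learning from Comparisons

Without features, finding a good item from noisy or imprecise comparisons needs a number of queries at least linear in the number of items [4,5]. With features and exact comparisons, Kane et al. [6] showed that sorting a small random sample determines much of the rest of a set. Cohen-Addad et al. [7] adapted this idea to linear optimization over arbitrary sets, and Hopkins et al. [8] developed noise-tolerant versions for classification. The sampling and leave-one-out step of our Theorem 1 comes from this line of work. Our addition is to allow every comparison to be violated in mean square while losing only a factor $\tilde O(\sqrt d)$.

### 2.2. Bandits for Preference-Based Learning

The standard $\sqrt T$ bounds for linear dueling bandits assume a known link [9,10]. With a known link and oblivious changes, Wei and Luo [11] obtain $\tilde O(d\sqrt{MT})$ regret for generalized linear bandits. For numerical rewards and changing decision sets, Hu et al. [12] obtain $\tilde O(d\sqrt T+d^{5/6}P_T^{1/3}T^{2/3})$, given the path length $P_T$ of an oblivious parameter sequence. Their reduction of drift to misspecification is also used here.

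Single-index bandits allow the link to be unknown but keep it fixed [13]. Diakonikolas et al. [14] allow rewards that are only consistent with a linear ranking, and guarantee an advantage over random play. To our knowledge, minimax rates for arbitrary libraries under a reliability floor were not known, even for a stationary preference. The factor $\sqrt d$ on our tolerance term parallels the one for misspecified numerical rewards [15].

### 2.3. Set-Valued Models

Appel and Kosoy [16] study hypotheses that specify convex sets of outcome distributions. Our weight update is a square-loss version of their estimator, with the optimistic bonus of Zhang [17] and fixed share [18]. Our dueling rule follows the decision-estimation principle [19]. These tools turn a bound relating regret to disagreement into an algorithm. The main work here is to prove such bounds for comparisons.

## 3. Problem Statement

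### 3.1. Preliminaries

We identify a trajectory with its feature vector $a\in\mathbb R^d$. Its reward under a parameter $\theta$ is $\theta^\top a$. Parameters lie in the Euclidean unit ball. A *library* is a nonempty finite set $\mathcal A\subset\mathbb R^d$ of diameter at most one, and

$$\operatorname{gap}(a;\theta):=\max_{u\in\mathcal A}\theta^\top(u-a).$$

We write $\operatorname{gap}_t$ when the library is $\mathcal A_t$, and $z_\pm:=\max\{\pm z,0\}$. Throughout, $T\ge2$, and $c,C$ are positive absolute constants. The notation $\tilde O$ hides powers of $\ln(2dT/\delta)$, where $\delta$ is the failure probability. It never hides a dependence on the library size.

### 3.2. Problem Formulation

In round $t$, the environment chooses a library $\mathcal A_t$ and a hidden parameter $\theta_t$. Both may depend on the past. The robot sees $\mathcal A_t$, recommends $\hat a_t\in\mathcal A_t$, and displays a pair $(a_t,b_t)\in\mathcal A_t^2$, possibly with $a_t=b_t$. Let $X_t:=a_t-b_t$. The user answers $Y_t\in\{-1,1\}$, where $1$ favors $a_t$. Let $m_t$ be the conditional mean of $Y_t$ given everything that precedes it.

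For $\tau\ge0$ and $|z|\le1$, define

$$J_\tau(z):=\begin{cases}[z-\tau,\,1],&z>\tau,\\ [-1,\,1],&|z|\le\tau,\\ [-1,\,z+\tau],&z<-\tau.\end{cases}$$

Round $t$ is *consistent* with $(\theta,\tau)$ if $m_t\in J_\tau(\theta^\top X_t)$. Below the tolerance, answers may be systematically wrong. The definition gives

$$J_\tau(z)\subseteq J_{\tau'}(z')\quad\text{whenever }\tau'\ge\tau+|z-z'|.\tag{1}$$

The unit slope is a choice of scale. A floor with slope $\kappa\le1$ is covered by passing to $(\kappa\theta,\kappa\tau)$, which multiplies all gaps by $\kappa$. For instance, consider a logistic user with $m_t=\tanh(\beta_t\theta^\top X_t/2)$ and arbitrary sharpness $\beta_t\ge\beta>0$. By concavity, all rounds are consistent with the single pair $(\tanh(\beta/2)\theta,\,0)$.

## 4. Methods

IPB keeps a distribution $w_t$ on a finite set $\mathcal H$ of hypotheses. For a query vector $x$, each hypothesis $h$ gives a nonempty closed interval $J_h(x)\subseteq[-1,1]$ of possible mean answers. The *disagreement* at $x$ is

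$$D_t(x):=\min_{\bar m\in[-1,1]}\mathbb E_{h\sim w_t}\operatorname{dist}(\bar m,J_h(x))^2.\tag{2}$$

A minimizer $\bar m$ is called the *forecast* at $x$. Let $\mathcal N$ be a $T^{-2}$-net of the unit ball with $|\mathcal N|\le(3T^2)^d$. Put $\Gamma:=C_0d\ln^4(4dT)$, where $C_0\ge1$ is the constant of Theorem 1.

**Algorithm 1** Interval Preference Bandits (IPB)

**Require:** $T$, $\mathcal H$, and a mode from Section 4.1

1. Let $w_1$ be uniform on $\mathcal H$.
2. **for** $t=1,\dots,T$ **do**
3. Observe $\mathcal A_t$ and compute (2) for every pair.
4. Select the query and the bonus $g_t:\mathcal H\to[-1,1]$.
5. Display the query, collect $Y_t$, and update by (3).
6. **end for**

### 4.1. Query Selection

*Tracking mode.* Let $\mathcal H=\mathcal N\times\{1/T,2/T,\dots,1\}$ and $J_{(\theta,\tau)}(x)=J_\tau(\theta^\top x)$. Display a pair maximizing $D_t(a-b)$. Choose the estimated best and worst trajectories

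$$\hat a_t\in\arg\min_a\mathbb E_{w_t}\operatorname{gap}_t(a;\theta)^2,\qquad \check a_t\in\arg\min_a\mathbb E_{w_t}\operatorname{gap}_t(a;-\theta)^2,$$

and set

$$\rho_t(\theta):=\operatorname{gap}_t(\hat a_t;\theta)+\operatorname{gap}_t(\check a_t;-\theta),\qquad g_t(\theta,\tau):=\frac{\rho_t(\theta)^2}{24\Gamma}-\tau^2.$$

*Sparse mode.* Compute the same quantities. With probability $\pi$, play the round in tracking mode. Otherwise display $(\hat a_t,\check a_t)$ if the aim is an easy question, or $(\hat a_t,\hat a_t)$ if the aim is to show good trajectories. In these other rounds, update as if $X_t=0$ and $g_t=0$.

*Dueling mode.* Given $L,\gamma\in[1,T]$, let $\mathcal H=\mathcal N$ and

$$J_\theta(x):=[-1,1]\cap\big(\operatorname{conv}\{\theta^\top x,L\theta^\top x\}+[-1/T,1/T]\big).$$

With $G_t(a):=\mathbb E_{w_t}\operatorname{gap}_t(a;\theta)$, display a pair minimizing $G_t(a)+G_t(b)-\gamma D_t(a-b)$. The bonus is

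$$g_t(\theta):=\frac{\operatorname{gap}_t(a_t;\theta)+\operatorname{gap}_t(b_t;\theta)}{3\gamma}.$$

### 4.2. Weight Update

Let $\bar m_t$ be the forecast at $X_t$, and let $m_{t,h}$ be the point of $J_h(X_t)$ nearest to it. With $\tilde w_t$ normalized to sum to one, set

$$\tilde w_t(h)\propto w_t(h)\exp\Big(\frac{g_t(h)-(Y_t-m_{t,h})^2}{64}\Big),\qquad w_{t+1}(h)=\Big(1-\frac1T\Big)\tilde w_t(h)+\frac1{T|\mathcal H|}.\tag{3}$$

### 4.3. A Polynomial-Time Method for a Fixed Library

Suppose $\mathcal A_t=\mathcal A$. Replace $\mathcal A$ by a maximal $1/T$-separated subset. This loses at most $1/T$ in reward and ensures $|\mathcal A|\le(3T)^d$.

We use Vaidya's cutting-plane method [20] in the following form. Given $r\in(0,1)$, a deterministic procedure proposes points, and each proposal is answered by a closed halfspace, or *cut*, that excludes it. The procedure stops after at most $N=O(d\ln(2d/r))$ cuts and $\operatorname{poly}(d,\ln(2/r))$ arithmetic operations. At that time, no ball of radius $r$ inside the unit ball lies in all the cuts.

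**Duel$(a,b,s)$.** Ask $(a,b)$ exactly $\lceil32s^{-2}\ln(2T/\delta)\rceil$ times. Return $a$ if the average answer exceeds $s/4$, and $b$ otherwise.

**Search$(\sigma)$.** Here $\sigma\in[1/T,1]$ is a power of two. Set $\varepsilon^2=10\Gamma\sigma^2\log_2(2T)$. For each $u\in\mathcal A$, start a copy of the cutting-plane procedure with $r=\sigma/8$. A proposal outside the unit ball is answered at once by a halfspace containing that ball.

Let $\theta_u$ be the current proposal of a running copy, and $n_u$ the number of cuts it has received. As in weighted majority [21], give the running copies probabilities $\nu(u)\propto2^{-n_u}$. Repeat the following until all copies have stopped.

1. Look for a pair $(a,b)$ and a power of two $s\in[\sigma,1]$ such that both events $\{\theta_u^\top(a-b)>s\}$ and $\{\theta_u^\top(a-b)<-\sigma\}$ have $\nu$-mass at least $\sigma^2/s^2$. If there is one, run Duel$(a,b,s)$. The cut is $\{\theta:\theta^\top(a-b)\ge-\sigma\}$ if $a$ is returned, and $\{\theta:\theta^\top(a-b)\le s\}$ otherwise. Give it to each copy whose proposal violates it.
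2. If there is none, add to a shortlist a point $v$ minimizing $\mathbb E_\nu\operatorname{gap}(v;\theta_u)^2$. Give copy $u$ the cut $\{\theta:\theta^\top(u-v)\ge2\varepsilon\}$ if its proposal violates it.

Return the winner of a balanced knockout tournament on the shortlist, played with Duel$(\cdot,\cdot,\sigma)$.

**Tracking.** Levels $j=0,\dots,j_*:=\lfloor\log_2T\rfloor$ take turns asking one query each. Initialize $o_0,\dots,o_{j_*+1}\in\mathcal A$ arbitrarily. Level $j$ repeats a cycle: obtain $v$ from Search$(2^{-j})$, read $o_{j+1}$, and replace $o_j$ by Duel$(v,o_{j+1},2^{-j})$. The robot always recommends $o_0$.

## 5. Theoretical Analysis

We consider three regrets:

$$\mathcal R_T^{\rm rec}:=\sum_{t=1}^T\operatorname{gap}_t(\hat a_t;\theta_t),\qquad \mathcal R_T^{\rm duel}:=\sum_{t=1}^T\big(\operatorname{gap}_t(a_t;\theta_t)+\operatorname{gap}_t(b_t;\theta_t)\big),$$

$$\mathcal R_T^{\rm easy}:=\sum_{t=1}^T\Big(\max_{x\in\mathcal A_t-\mathcal A_t}\theta_t^\top x-|\theta_t^\top X_t|\Big).$$

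The first sums the simple regret measured in [1]. The second is the usual dueling regret. The third is the cumulative regret of [1] without the logistic function, which on $[0,1]$ changes it only by a constant factor.

**Assumption 1.** *For some $\tau\in[0,1]$, every round $t$ is consistent with $(\theta_t,\tau)$.*

**Assumption 2.** *Assumption 1 holds with $\tau=0$, and $|m_t|\le L|\theta_t^\top X_t|$ for some $L\in[1,\infty]$. The value $L=\infty$ imposes no ceiling.*

**Definition 1.** *Let $B_T:=\sum_{t<T}\mathbf 1\{\theta_{t+1}\ne\theta_t\}$ and $P_T:=\sum_{t<T}\|\theta_{t+1}-\theta_t\|$.*

Changes of reliability above the floor contribute to neither quantity. All our upper bounds rest on the following inequality.

**Theorem 1** (One-sided maximal inequality). *There is an absolute constant $C_0$ such that the following holds with $\Gamma=C_0d\ln^4(4dT)$. Let $\mathcal A$ be a library, $\theta$ a random vector in the unit ball, and $\sigma\ge1/T$. Suppose that*

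$$\min\big\{\mathbb E(\theta^\top(a-b))_+^2,\ \mathbb E(\theta^\top(a-b))_-^2\big\}\le\sigma^2\quad\text{for all }a,b\in\mathcal A.\tag{4}$$

*Then some $a_0\in\mathcal A$ satisfies $\mathbb E\operatorname{gap}(a_0;\theta)^2\le\Gamma\sigma^2$.*

If both moments in (4) were small, the Kiefer–Wolfowitz theorem [22] would give a bound of order $d\sigma^2$. Theorem 1 says that one side suffices, up to logarithms, even though the rewards may remain highly uncertain. The proof is in Appendix A.

**Theorem 2** (Tracking). *Run IPB in tracking mode, which needs only $d$ and $T$. With probability at least $1-\delta$, for every interval $\mathcal T$ of rounds and every $(\theta,\tau)$ with which all rounds of $\mathcal T$ are consistent,*

$$\sum_{t\in\mathcal T}\operatorname{gap}_t(\hat a_t;\theta)^2\le\tilde O\big(d^2+d\tau^2|\mathcal T|\big).\tag{5}$$

*On the same event, Assumption 1 implies*

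$$\mathcal R_T^{\rm rec}\le\tilde O\Big(\min\big\{d\sqrt{(B_T+1)T},\ d\sqrt T+d^{5/6}P_T^{1/3}T^{2/3}\big\}+\sqrt d\,\tau T\Big).$$

The proof is in Appendix B. The theorem also covers unknown nonlinear floors. Suppose that $\operatorname{sign}(z)m_t\ge\psi(|z|)$ whenever $z=\theta_t^\top X_t\ne0$, where $\psi:(0,1]\to(0,1]$ is nondecreasing. For each $\tau\in(0,1]$, round $t$ is consistent with $(\psi(\tau)\theta_t,\psi(\tau)\tau)$. The same algorithm therefore has regret $\tilde O\big(d\sqrt{(B_T+1)T}/\psi(\tau)+\sqrt d\,\tau T\big)$ for all such $\tau$ simultaneously.

**Theorem 3** (Polynomial time). *For a fixed, explicitly listed library, the method of Section 4.3 uses $\operatorname{poly}(|\mathcal A|,d,T,\ln(1/\delta))$ arithmetic operations. With probability at least $1-\delta$, for all $1\le n<t\le T$ and every $(\theta,\tau)$ with which rounds $t-n,\dots,t-1$ are consistent,*

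$$\operatorname{gap}(\hat a_t;\theta)\le\tilde O\big(d/\sqrt n+\sqrt d\,\tau\big).$$

Thus, when $\tau=0$, the recommendation is $\epsilon$-optimal once $\tilde O(d^2/\epsilon^2)$ comparisons have passed since the last change. The proof is in Appendix C.

**Theorem 4** (Regret of the queries). *Suppose that Assumption 2 holds and that $B_T+1\le M$ almost surely, for a known integer $M\le T$.*

*(a) For either $\mathcal R_T^{\rm easy}$ or $\mathcal R_T^{\rm duel}$, the corresponding sparse mode with $\pi=\min\{1,(d^2M/T)^{1/3}\}$ has expected regret $\tilde O((d^2M)^{1/3}T^{2/3})$. This includes $L=\infty$.*

*(b) If $L\le T$ is known, dueling mode with $\gamma=\sqrt{LT/M}$ satisfies $\mathcal R_T^{\rm duel}\le\tilde O(d\sqrt{LMT})$ with probability at least $1-\delta$.*

The proof is in Appendix D. The next theorem, proved in Appendix E, gives matching lower bounds.

**Theorem 5** (Lower bounds). *Let $d\ge2$ and $1\le M\le T$. For every algorithm and each item below, there are a fixed library of size at most $2^{d-1}+1$ and a user with $B_T+1\le M$ for which the item holds.*

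*(a) The user has $m_t=\theta_t^\top X_t$, and $\mathbb E\mathcal R_T^{\rm rec}\ge c\min\{T,d\sqrt{MT}\}$.*

*(b) Assumption 1 holds with any given $\tau$, and $\mathbb E\mathcal R_T^{\rm rec}\ge cT\min\{1,\tau\sqrt{d/\ln(2T)}\}$.*

*(c) Assumption 2 holds with $L=2$, and $\mathbb E\mathcal R_T^{\rm easy}\ge c\min\{T,(d^2M)^{1/3}T^{2/3}\}$.*

*(d) Provided $d\ge130\ln(2T)$, Assumption 2 holds with any given $L$, and*

$$\mathbb E\mathcal R_T^{\rm duel}\ge c\min\{T,\ d\sqrt{LMT},\ (d^2M)^{1/3}T^{2/3}\}.$$

Table 1 collects the results. A user who is more reliable than expected can increase the dueling regret, because a confident answer no longer shows whether the rejected trajectory lost by a little or by a lot.

**Table 1.** Minimax expected regret for $d\ge2$, up to logarithms and truncation at $T$.

| Criterion | Conditions | Rate |
|---|---|---|
| Recommendation | Assumption 1; $M,\tau$ unknown | $d\sqrt{MT}+\sqrt d\,\tau T$ |
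| Dueling | Assumption 2; $M,L$ known; $d\ge130\ln(2T)$ | $\min\{d\sqrt{LMT},(d^2M)^{1/3}T^{2/3}\}$ |
| Easiest question | Assumption 2; $M$ known; $L\ge2$ | $(d^2M)^{1/3}T^{2/3}$ |

## 6. Conclusions

For tracking the best trajectory under a linear reward, a linear floor on reliability gives the same worst-case rate as an exact response model, up to logarithms. Knowing the response model matters when the queries themselves are charged, and Table 1 quantifies how much.

Our lower bounds use libraries of size exponential in $d$, so better rates may hold for small libraries. We do not claim that the path-length bound has the optimal power of $d$. Polynomial-time methods for changing libraries, and optimal query regret with unknown $M$ and $L$, are not settled here.

## Appendix A. Proof of Theorem 1

A nonincreasing sequence has increments whose Euclidean norm is at most its total drop. We need a stable version of this fact.

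**Lemma A1.** *Let $f_0,\dots,f_n$ be real and $k_n=\lceil\log_2n\rceil$. Let $l_k(j)$ be the largest multiple of $2^k$ strictly below $j$, and put*

$$W_k:=\Big(\sum_{j=1}^n(f_j-f_{l_k(j)})_+^2\Big)^{1/2},\qquad W:=\sum_{k=0}^{k_n}W_k.$$

*For every $0\le i\le n$,*

$$\Big(\sum_{j=1}^i(f_{j-1}-f_j)^2\Big)^{1/2}\le f_0-f_i+2W.$$

**Proof.** Assume $i\ge1$. Cut $[0,i]$ at the multiples of $2^k$, and let $z^k$ be the vector of drops of $f$ over the pieces. The pieces have the form $[l_k(j),j]$ for distinct $j$, so $\|z^k_-\|\le W_k$.

Each piece at level $k+1$ consists of one or two pieces at level $k$. Checking signs shows that, for real $u,v$,

$$\|(u_+,v_+)\|\le(u+v)_++\|(u_-,v_-)\|.$$

Minkowski's inequality now gives $\|z_+^k\|\le\|z_+^{k+1}\|+W_k$. At level $k_n$ there is one piece, so $\|z_+^{k_n}\|\le f_0-f_i+W_{k_n}$. Hence $\|z_+^0\|\le f_0-f_i+W$. Adding $\|z_-^0\|\le W_0$ proves the claim. □

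**Proof of Theorem 1.** Gaps are at most one, so assume $\sigma\le1$.

*Step 1: ordering the library.* The function $\lambda(a,b):=(\mathbb E(\theta^\top(b-a))_+^2)^{1/2}$ satisfies the triangle inequality. By (4), we can orient each pair of distinct points so that $a\to b$ implies $\lambda(a,b)\le\sigma$. Order $\mathcal A$ by nonincreasing out-degree.

We use the classical king argument for tournaments, as in [5]. If $a$ precedes $b$, then $a\to b$ or $a\to u\to b$ for some $u$. Otherwise $b$ would point to $a$ and to every out-neighbor of $a$, and so would have larger out-degree. Therefore

$$\mathbb E(\theta^\top(b-a))_+^2\le4\sigma^2\quad\text{whenever $a$ precedes or equals $b$}.\tag{A1}$$

Let $a_0$ be the first point in this order.

*Step 2: sampling.* Fix $s>0$ with $q:=\mathbb P(\operatorname{gap}(a_0;\theta)>s)>0$, and let $n=\lceil64d\log_2(2/\sigma)\rceil$. Draw $\theta^0,\dots,\theta^n$ independently from the law of $\theta$ conditioned on this event. Let $u^j$ be the first maximizer of $a\mapsto(\theta^j)^\top a$ in $\mathcal A$. Sort these $n+1$ points by the order of Step 1, using independent uniform keys to order repeated points. Put $a_0$ in front of the list.

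Let $x_1,\dots,x_{n+1}$ be the consecutive differences, and $V_j:=\sigma^2I+\sum_{l<j}x_lx_l^\top$. Call position $j$ *bad* if $x_j^\top V_j^{-1}x_j>1$. As in the elliptical potential argument [23], a bad position at least doubles the determinant. Since $\|x_j\|\le1$, the number of bad positions is at most

$$d\log_2\Big(1+\frac{n+1}{d\sigma^2}\Big)\le\frac{n+1}4.$$

For the last inequality, put $y=(n+1)/d\ge64\log_2(2/\sigma)$, and use $\log_2(1+y)\le y/8$ and $2\log_2(1/\sigma)\le y/8$. By exchangeability, the position $i+1$ of $u^0$ is bad with probability at most $1/4$.

*Step 3: leaving one out.* Delete $u^0$. The remaining list $v_0=a_0,v_1,\dots,v_n$ is independent of $\theta^0$. Set $f_j=(\theta^0)^\top v_j$. If position $i+1$ is not bad, Cauchy–Schwarz and Lemma A1 give

$$(\theta^0)^\top u^0-f_i\le\big((\theta^0)^\top V_{i+1}\theta^0\big)^{1/2}\le\sigma+f_0-f_i+2W.$$

The terms $f_i$ cancel, leaving

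$$s<\operatorname{gap}(a_0;\theta^0)\le\sigma+2W.\tag{A2}$$

Conditioning inflates the moments in (A1) by at most $1/q$. By independence, $\mathbb EW_k^2\le4n\sigma^2/q$ for each $k$. Markov's inequality shows that $W\le4(k_n+1)\sigma\sqrt{n/q}$ with probability at least $1/2$. This event intersects the event on which (A2) holds. Hence $s\le9(k_n+1)\sigma\sqrt{n/q}$, that is,

$$\mathbb P(\operatorname{gap}(a_0;\theta)>s)\le81(k_n+1)^2n\,\sigma^2/s^2.$$

Integrating against $2s\,ds$ over $[\sigma,1]$ gives

$$\mathbb E\operatorname{gap}(a_0;\theta)^2\le\sigma^2\big(1+162(k_n+1)^2n\ln(1/\sigma)\big)\le C_0d\ln^4(4dT)\,\sigma^2.\qquad\square$$

## Appendix B. Proof of Theorem 2

Put $\Lambda:=\ln(4T^3|\mathcal H|^2/\delta)=\tilde O(d)$.

**Lemma A2.** *In any mode, with probability at least $1-\delta$, the following holds for every interval $\mathcal T$ and every $h$ such that $m_t\in J_h(X_t)$ throughout $\mathcal T$:*

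$$\sum_{t\in\mathcal T}g_t(h)\le64\Lambda+\sum_{t\in\mathcal T}\Big(\mathbb E_{w_t}\big[g_t+\tfrac12|g_t|\big]-\tfrac12D_t(X_t)\Big).$$

**Proof.** Write $\eta=1/64$, $\phi_h=m_{t,h}-\bar m_t$, and

$$U_t(h):=\eta\big[(Y_t-\bar m_t)^2-(Y_t-m_{t,h})^2\big]=\eta\big[2\phi_h(Y_t-\bar m_t)-\phi_h^2\big].$$

Then $|U_t(h)|\le4\eta|\phi_h|\le1/8$. The objective in (2) is differentiable, and its minimum over $[-1,1]$ is a global minimum. Thus $\mathbb E_{w_t}\phi_h=0$, and $\mathbb E_{w_t}U_t=-\eta D_t(X_t)$ for either answer.

Let $Z_t=\mathbb E_{w_t}e^{\eta g_t+U_t}$. Using $e^u\le1+u+u^2$ for $|u|\le1$,

$$\ln Z_t\le\mathbb E_{w_t}\big[\eta g_t+2\eta^2g_t^2+U_t+2U_t^2\big]\le\eta\Big(\mathbb E_{w_t}\big[g_t+\tfrac12|g_t|\big]-\tfrac12D_t(X_t)\Big).\tag{A3}$$

Every weight lies in $[1/(T|\mathcal H|),1]$, and $(1-1/T)^T\ge1/4$. Iterating (3) gives

$$\sum_{t\in\mathcal T}\big(\eta g_t(h)+U_t(h)-\ln Z_t\big)\le\ln(4T|\mathcal H|).\tag{A4}$$

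If $m_t\in J_h(X_t)$, the projection property gives $\phi_h(m_t-\bar m_t)\ge\phi_h^2$. The conditional mean of $e^{-U_t(h)}$ is then at most $1-\eta\phi_h^2+16\eta^2\phi_h^2\le1$. The event $\{m_t\in J_h(X_t)\}$ is determined before $Y_t$ is drawn. By Markov's inequality and a union bound over $h$ and $\mathcal T$, with probability at least $1-\delta$,

$$\sum_{t\in\mathcal T}U_t(h)\mathbf 1\{m_t\in J_h(X_t)\}\ge-\ln(T^2|\mathcal H|/\delta)\quad\text{for all }h,\mathcal T.$$

Combine this with (A3) and (A4). □

**Proof of Theorem 2.** Fix a round and a pair, and write $z=\theta^\top(a-b)$ with $(\theta,\tau)\sim w_t$. If the forecast for this pair is nonpositive, its distance from $J_\tau(z)$ is at least $(z-\tau)_+$. Since $X_t$ maximizes disagreement,

$$\mathbb E_{w_t}z_+^2\le\sigma^2:=2D_t(X_t)+2\mathbb E_{w_t}\tau^2.$$

If the forecast is nonnegative, the same bound holds for $z_-$. Also $\sigma\ge1/T$. Theorem 1, applied to $\theta$ and to $-\theta$, yields

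$$\mathbb E_{w_t}\rho_t^2\le4\Gamma\sigma^2=8\Gamma\big(D_t(X_t)+\mathbb E_{w_t}\tau^2\big).$$

Because $g_t+\frac12|g_t|\le\rho_t^2/(16\Gamma)-\tau^2/2$, every summand on the right of Lemma A2 is nonpositive.

Now let all rounds of $\mathcal T$ be consistent with $(\theta,\tau)$. Choose $\theta'\in\mathcal N$ within $T^{-2}$ of $\theta$, and $\tau'=\min\{1,\lceil T\tau+1\rceil/T\}\le\tau+2/T$. These rounds are consistent with $(\theta',\tau')$, either by (1) or because $J_1\equiv[-1,1]$. Lemma A2 gives

$$\sum_{t\in\mathcal T}\rho_t(\theta')^2\le24\Gamma\big(64\Lambda+|\mathcal T|\tau'^2\big).$$

The function $\rho_t$ is $2$-Lipschitz, so

$$\sum_{t\in\mathcal T}\rho_t(\theta)^2\le C\Gamma(\Lambda+|\mathcal T|\tau^2).\tag{A5}$$

This proves (5). Summing over the $B_T+1$ stationary intervals and applying Cauchy–Schwarz proves the bound in $B_T$.

For the bound in $P_T$, divide time into blocks of length $n$, the last possibly shorter. Consider a block with first parameter $\theta$ and internal path length $P$. By (1), its rounds are consistent with $(\theta,\tau+P)$. By (A5) and the Lipschitz property, its regret is $\tilde O(d\sqrt n+n\sqrt d(\tau+P))$. The total is

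$$\tilde O\big(dT/\sqrt n+n\sqrt d\,P_T+\sqrt d\,\tau T\big).$$

Take $n=\min\{T,\lceil(\sqrt d\,T/P_T)^{2/3}\rceil\}$. Rounding costs only a constant factor because $P_T\le2T$. □

## Appendix C. Proof of Theorem 3

**Proof.** *Duels.* At most $T$ duels start. By the Azuma–Hoeffding inequality, with probability at least $1-\delta$, the average answer in every completed duel is within $s/4$ of the average of its conditional means. We work on this event. If the rounds of Duel$(a,b,s)$ are consistent with $(\theta,\tau)$, then

$$\text{output }a\ \Rightarrow\ \theta^\top(a-b)\ge-\tau,\qquad \text{output }b\ \Rightarrow\ \theta^\top(a-b)\le\tau+s/2.\tag{A6}$$

*Length of a search.* Suppose that step 1 of Search is unavailable. Fix a pair and write $z=\theta_u^\top(a-b)$. There cannot be powers of two $s_1,s_2\in[\sigma,1]$ with

$$\nu(z>s_1)\ge\sigma^2/s_1^2\quad\text{and}\quad\nu(-z>s_2)\ge\sigma^2/s_2^2.$$

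Indeed, after exchanging $a$ and $b$ if necessary, we would have $s_1\ge s_2$, and $(a,b,s_1)$ would qualify for step 1.

So for one of the two signs, say the positive one, $\nu(z>s)<\sigma^2/s^2$ at all these scales. Then

$$\mathbb E_\nu z_+^2\le\sigma^2+\sum_s4s^2\nu(z>s)\le5\sigma^2\log_2(2T).$$

By Theorem 1, the point $v$ of step 2 has $\mathbb E_\nu\operatorname{gap}(v;\theta_u)^2\le\varepsilon^2/2$. Copies of total mass at least $1/2$ therefore have $\theta_u^\top(u-v)\le\varepsilon$, and they receive a cut.

Consider the potential $\sum_u2^{-n_u}$ over running copies. It starts at most $|\mathcal A|$ and is at least $2^{-N}$ while any copy runs. A step that cuts mass $q$ multiplies it by at most $1-q/2$. The masses cut in all steps thus sum to at most $2(\ln|\mathcal A|+N)+1=\tilde O(d)$.

Step 1 uses $\tilde O(s^{-2})\le\tilde O(q/\sigma^2)$ queries. Step 2 occurs $\tilde O(d)$ times, which bounds the size of the tournament. Hence Search uses $\tilde O(d/\sigma^2)$ steps and queries, whatever the answers. Each step can be computed by enumerating pairs and scales, which gives the running time.

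*Correctness of a search.* Suppose its rounds are consistent with $(\theta,\tau)$ and $\tau\le\sigma/4$. Let $u^*$ be optimal for $\theta$. The ball $\mathcal B$ with center $(1-r)\theta$ and radius $r=\sigma/8$ lies in the unit ball and within distance $\sigma/4$ of $\theta$. By (A6), every cut of step 1 contains $\mathcal B$.

If no shortlisted point had gap at most $3\varepsilon$, every cut given to copy $u^*$ in step 2 would also contain $\mathcal B$. That copy could then never stop, a contradiction. By (A6), each level of the tournament loses at most $\sigma$. The output therefore has gap $\tilde O(\sqrt d\,\sigma)$.

*Tracking.* Including interleaving, a cycle of level $j$ lasts at most $A4^j$ rounds, for some $A=\tilde O(d)$. Fix a window of $n$ rounds consistent with $(\theta,\tau)$. Let $j\le j_*$ be the largest index with $3A4^j\le n$ and $\tau\le2^{-j}/4$. If none exists, the claimed bound is trivial. Otherwise, maximality gives

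$$2^{-j}\le\max\{2/T,\ 2\sqrt{3A/n},\ 8\tau\}.$$

After the first $2A4^j$ rounds of the window, every value of $o_j$ comes from a cycle lying inside the window. By (A6), it has gap $\tilde O(\sqrt d\,2^{-j})$. After another $2A4^{j-1}$ rounds, every value of $o_{j-1}$ comes from a duel whose second argument is such a value. By the first implication in (A6), it is worse by at most $\tau$.

Continuing down to level zero takes at most $3A4^j\le n$ rounds in total. The recommendation then has gap at most $\tilde O(\sqrt d\,2^{-j})+j\tau+1/T$, as required. □

## Appendix D. Proof of Theorem 4

**Proof of (a).** The claim is trivial if $\pi=1$. Let $\xi_t$ indicate a round played in tracking mode. The other rounds contribute zero to both sums in Lemma A2. The proof of (A5), with $\delta=1/T$, gives

$$\mathbb E\sum_t\xi_t\rho_t(\theta_t)^2\le\tilde O(d^2M).$$

The coin is tossed after $\rho_t(\theta_t)$ is determined, so $\mathbb E\sum_t\rho_t(\theta_t)^2\le\tilde O(d^2M/\pi)$. Either regret is at most $2$ in a tracking round and at most $2\rho_t(\theta_t)$ in any other round. Its expectation is thus at most $2\pi T+\tilde O(d\sqrt{MT/\pi})$. Substituting $\pi$ finishes the proof. □

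**Lemma A3.** *In dueling mode,*

$$Q_t:=\min_{a,b}\{G_t(a)+G_t(b)-\gamma D_t(a-b)\}\le288L\Gamma\log_2(T)/\gamma.$$

**Proof.** Drop the index $t$. Let $a^\circ$ minimize $G$, and put $G_0=G(a^\circ)$. Since $Q\le2G_0$, we may assume $Q>0$ and $G_0\ge32/\gamma$.

Set $\Delta_j=2^{j+2}G_0$ and $\sigma_j=2\sqrt{\Delta_j/\gamma}$. Partition the library into

$$S_0=\{G\le\Delta_0\},\qquad S_j=\{\Delta_{j-1}<G\le\Delta_j\}\quad(j\ge1).$$

At most $\log_2T$ of the sets with $j\ge1$ are nonempty.

Consider a pair with $G(a),G(b)\le\Delta_j$. Since $Q>0$, its disagreement is at most $2\Delta_j/\gamma$. Let $\bar m$ be its forecast, let $z=\theta^\top(a-b)$ with $\theta\sim w$, and put $e=\operatorname{dist}(\bar m,\operatorname{conv}\{z,Lz\})$. Using $\gamma\le T$ and $G_0\ge32/\gamma$,

$$(\mathbb Ee^2)^{1/2}\le\sqrt{2\Delta_j/\gamma}+1/T\le\sigma_j.\tag{A7}$$

We have $e\ge z_+$ if $\bar m\le0$, and $e\ge z_-$ if $\bar m\ge0$. Theorem 1 therefore applies to each nonempty $S_j$. It gives $v_j\in S_j$ such that $r_j:=\max_{u\in S_j}\theta^\top(u-v_j)$ satisfies $\mathbb Er_j^2\le\Gamma\sigma_j^2$.

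Put $z_j=\theta^\top(a^\circ-v_j)$. Since $a^\circ\in S_0$,

$$G_0\le G(v_0)\le\mathbb Er_0+\sum_{j\ge1:\,S_j\ne\emptyset}\mathbb E(r_j-z_j)_+.\tag{A8}$$

Fix such a $j\ge1$, and use (A7) for the pair $(a^\circ,v_j)$. Here $\mathbb Ez_j=G(v_j)-G_0\ge3\Delta_j/8$ and $\sigma_j\le\Delta_j/8$. The pointwise bound $z_j\le\bar m_++e$ then forces $\bar m\ge\Delta_j/4$. There are two cases.

- If $z_j\ge\Delta_j/(8L)$, then $(r_j-z_j)_+\le r_j^2/(4z_j)\le2Lr_j^2/\Delta_j$.
- Otherwise $\operatorname{conv}\{z_j,Lz_j\}$ lies below $\Delta_j/8$, so $e\ge\Delta_j/8$. Also $e\ge(z_j)_-$. Hence $(r_j-z_j)_+\le8e(r_j+e)/\Delta_j\le(4r_j^2+12e^2)/\Delta_j$.

Consequently,

$$\mathbb E(r_j-z_j)_+\le(4L\Gamma+12)\sigma_j^2/\Delta_j\le64L\Gamma/\gamma.$$

Finally, $\mathbb Er_0\le4\sqrt{\Gamma G_0/\gamma}\le G_0/2+8\Gamma/\gamma$. Substituting in (A8) gives $G_0\le144L\Gamma\log_2(T)/\gamma$. □

**Proof of (b).** On a stationary interval $\mathcal T$, choose $\theta'\in\mathcal N$ within $T^{-2}$ of the true parameter. Since $L\le T$, Assumption 2 gives $m_t\in J_{\theta'}(X_t)$. Each summand on the right of Lemma A2 equals $Q_t/(2\gamma)$. The dueling regret of the interval under $\theta'$ is therefore at most $192\gamma\Lambda+\frac32\sum_{t\in\mathcal T}Q_t$.

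Replacing $\theta'$ by the true parameter adds at most $2T^{-2}$ per round. Summing over intervals and using Lemma A3 gives

$$\mathcal R_T^{\rm duel}\le\tilde O(\gamma dM+LdT/\gamma)=\tilde O(d\sqrt{LMT}).\qquad\square$$

## Appendix E. Proof of Theorem 5

**Proof.** For (a), (c) and (d), use $M$ blocks of length $n=\lfloor T/M\rfloor$ and draw a user independently for each block. The last user also answers any leftover rounds. Earlier blocks only supply independent randomness, so it suffices to bound the regret of one block and multiply by $M$.

*The construction.* Put $k=d-1$ and $V=\{\pm k^{-1/2}\}^k$. The library consists of the points $a_v=\frac12(1,v)$ for $v\in V$, and in some cases also the point $0$. Draw $\omega$ uniformly from $V$, and let $\theta=2(-\beta,\epsilon\omega)$ with $\beta,\epsilon\in[0,1/4]$. The reward of $a_v$ is $-\beta+\epsilon\omega^\top v$.

Unless stated otherwise, an *inner* query $(a_v,a_{v'})$ has mean answer $\epsilon\omega^\top(v-v')$, which equals its reward difference. A *cross* query $(0,a_v)$ has mean $\beta+\epsilon$, with the sign reversed for $(a_v,0)$. The query $(0,0)$ has mean zero.

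Let $H$ be the transcript, including the learner's randomness, and let $N_{\rm in}$ count the inner queries of the block. Flipping one coordinate of $\omega$ changes an inner mean by at most $4\epsilon/k$ and changes no other mean. For $\pm1$ variables with means $m,m'\in[-1/2,1/2]$, the KL divergence is at most $\frac43(m-m')^2$.

Write $\mathbb P_\omega$ for the law of $H$ given $\omega$, and $\omega^{(i)}$ for $\omega$ with coordinate $i$ flipped. Independence of the coordinates, convexity of KL and the chain rule give

$$I(\omega;H)\le\sum_iI(\omega_i;H\mid\omega_{-i})\le\frac12\sum_i\mathbb E\,\mathrm{KL}(\mathbb P_\omega\|\mathbb P_{\omega^{(i)}})\le\frac{11\epsilon^2\,\mathbb EN_{\rm in}}k.$$

For fixed $v$, we have $\mathbb Ee^{\lambda\omega^\top v}\le e^{\lambda^2/(2k)}$. The Donsker–Varadhan inequality, used as in [24], gives $\mathbb E\,\omega^\top\hat v\le\sqrt{2I(\omega;H)/k}$ for every $V$-valued function $\hat v$ of $H$. In particular,

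$$\mathbb EN_{\rm in}\le10^{-4}k^2/\epsilon^2\quad\Longrightarrow\quad I(\omega;H)\le k/900\ \text{ and }\ \mathbb E\,\omega^\top\hat v\le1/2.\tag{A9}$$

*(a)* Omit the point $0$, and take $\epsilon=\min\{1/4,\ k/(100\sqrt n)\}$. Since $N_{\rm in}\le n$, (A9) applies. Every recommended or displayed trajectory has expected gap at least $\epsilon/2$. Both the recommendation regret and the dueling regret of the block are at least $c\min\{n,k\sqrt n\}$.

*(b)* This is the comparison analogue of the misspecification lower bound in [15]. Use one block of length $T$ and omit the point $0$. With $z=\theta^\top X_t$, the user tosses a fair coin if $|z|\le\tau$ and answers with mean $z$ otherwise. Assume $\tau>0$, and take

$$\epsilon=\min\big\{1/4,\ \tau\sqrt{k/(8\ln(16T))}\big\}.$$

Couple this run with one in which all answers are fair coins. The latter is independent of $\omega$, has expected regret $T\epsilon$, and has regret at most $2T\epsilon$. The runs can differ only if the latter displays some $a_v$ with $|\omega^\top v|>\tau/(2\epsilon)$. This has probability at most $4Te^{-k\tau^2/(8\epsilon^2)}\le1/4$. The expected regret of the actual run is thus at least $T\epsilon/2$.

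*(c)* Include $0$, and take $\beta=1/4$ and $\epsilon=\frac1{16}\min\{1,(k^2/n)^{1/3}\}$. Cross gaps lie in $[\beta-\epsilon,\beta+\epsilon]$, so Assumption 2 holds with $L=2$. A cross query with $a_v$ has regret $\epsilon(1+\omega^\top v)$. Every other query has regret at least $3/16\ge2\epsilon$.

If the premise of (A9) fails, the expected regret is at least $ck^2/\epsilon^2\ge cn\epsilon$. If it holds, put $\hat v_t=-v$ in cross rounds and choose a fixed $\hat v_t\in V$ otherwise. Round $t$ has regret at least $\epsilon(1-\omega^\top\hat v_t)$, so the expected total is at least $n\epsilon/2$. In both cases it is at least $c\min\{n,(kn)^{2/3}\}$.

*(d)* For $L<16$, the claim follows from the proof of (a). For $L\ge16$, include $0$ and set

$$\epsilon=\tfrac18\min\{1,\ k\sqrt{L/n},\ (k^2/n)^{1/3}\},\qquad\beta_1=\min\{1/4,\ L\epsilon/8\}\ge2\epsilon.$$

Call it a *hit* when some $a_v$ with $\omega^\top v>1/4$ is displayed. Choose between two users by a fair coin.

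User 1 follows the construction with $\beta=\beta_1$. The ratio of a cross mean to its gap lies in $[1,3]$, so Assumption 2 holds. Every inner query has dueling regret at least $2(\beta_1-\epsilon)\ge\beta_1$.

User 2 has $\beta=\epsilon/2$ and answers exactly as user 1, except that the mean equals the true reward difference on a hit. A cross query without a hit has gap $z\in[\epsilon/4,3\epsilon/2]$, and

$$z\le\beta_1+\epsilon\le L\epsilon/4\le Lz.$$

So Assumption 2 again holds. The best reward is $\epsilon/2$, and a round without a hit has dueling regret at least $\epsilon$.

If the premise of (A9) fails for user 1, that user's expected regret is at least $10^{-4}\beta_1k^2/\epsilon^2\ge cn\epsilon$, by the choice of $\epsilon$. Suppose instead that it holds. If $\omega$ were independent of $H$, a hit would occur in the block with probability at most $2ne^{-k/32}\le e^{-k/64}$. Data processing for this event gives

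$$\mathbb P_1(\text{hit})\le\frac{I(\omega;H)+\ln2}{k/64}\le\frac12,$$

where we used $k\ge128\ln(2T)$. The two users can be coupled to give identical answers before the first hit, so $\mathbb P_2(\text{hit})\le1/2$ too. User 2 then has expected regret at least $n\epsilon/2$.

In either case, the mixture has expected regret at least $c\min\{n,\ k\sqrt{Ln},\ (kn)^{2/3}\}$ per block. Multiplying by $M$ completes the proof. □
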